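\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\op}[1]{\|#1\|_{op}}

\title{On the rate optimality of the banding estimator\\
for large covariance matrices: a proof by counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xiao and Bunea showed that banding the sample covariance matrix of normal data
attains the minimax rate in operator norm over approximately banded covariance
matrices. We give a short proof of their theorem that needs no block partition,
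covering argument or concentration inequality. Jensen's inequality reduces the
problem to the identity covariance, and a single trace moment is then bounded
by double counting. The bounds in probability and in expectation follow
together, with explicit constants, for every bandwidth.
\end{abstract}

\section{Introduction}

When the dimension $p$ is comparable to the sample size $n$, or larger, the
sample covariance matrix is in general inconsistent in operator norm. If the
variables are ordered and distant ones are weakly correlated, consistency can
be restored by banding \cite{BL}, tapering \cite{CZZ} or block thresholding
\cite{CY}. These methods are usually compared over the class
$\mathcal{C}_\alpha$ of covariance matrices
$\Sigma=(\sigma_{ij})_{1\le i,j\le p}$ that satisfy
\[
\max_j\sum_{i:\,|i-j|\ge k}|\sigma_{ij}|\le M_1k^{-\alpha}\ \text{ for all }k>0,
\qquad M_0^{-1}\le\lambda_{\min}(\Sigma)\le\lambda_{\max}(\Sigma)\le M_0 .
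\]
Let $\hat\Sigma=(\hat\sigma_{ij})=(n-1)^{-1}\sum_{k}(X_k-\bar X)(X_k-\bar X)^T$
be computed from $n\ge2$ independent $\mathrm{MVN}(\mu,\Sigma)$ observations.
For an integer $K\ge1$, the banding estimator of Bickel and Levina \cite{BL}
and its mean are
\[
\hat\Sigma_K=(\hat\sigma_{ij}1_{|i-j|\le K-1})_{1\le i,j\le p},\qquad
\Sigma_K=(\sigma_{ij}1_{|i-j|\le K-1})_{1\le i,j\le p}.
\]

Cai, Zhang and Zhou \cite{CZZ} found the minimax rate over
$\mathcal{C}_\alpha$ and attained it by tapering. Xiao and Bunea \cite{XB}
proved that $\hat\Sigma_K$ attains it as well. The result has recently been
extended to tensor data by Sun, Chen and Qiu \cite{SCQ}, and to dependent
sub-Gaussian data by Huang, Ing and Tsay \cite{HIT}. All three proofs cut the
band into blocks and then need a deviation inequality for the operator norm of
a random block. The general bounds for masked covariance estimators in
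\cite{LV,CGT} avoid blocks, but they lose logarithmic factors and so miss the
optimal rate.

Here we prove the theorem of \cite{XB}, in its original normal setting, by
treating the whole band at once. The tools are the inequalities of Jensen and
Markov, Isserlis' formula for normal moments, and an elementary identity for
pairings. No bound on the norm of a random matrix is quoted.

Section~\ref{sec:rate} states the theorem and deduces it from one moment
inequality, which is proved in Section~\ref{sec:proof}.
Appendix~\ref{app:lemmas} verifies the two classical identities used there.
Appendix~\ref{app:range}, which is not part of the proof, concerns the range of
$(n,p,K)$ in which the original form of the theorem holds.

\section{Banding attains the optimal operator-norm rate}\label{sec:rate}

We write $a\lesssim b$ if $a\le Cb$ for a constant $C$ that does not depend on
$n$, $p$ or $K$, and $a\asymp b$ if $a\lesssim b\lesssim a$. The entrywise
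product of matrices is denoted by $*$, and
\[
\phi(x)=\max(\sqrt{x},\,x),\qquad x\ge0 .
\]

\begin{theorem}\label{thm}
Let $\Sigma\in\mathcal{C}_\alpha$. For any $K\ge1$, with
$r=\{\min(K,p)+\log p\}/n$,
\[
\PP\Bigl\{\op{\hat\Sigma_K-\Sigma}\ge M_1K^{-\alpha}+60\,\op{\Sigma}\,\phi(r)\Bigr\}
\le p^{-1}
\]
and
\[
\bigl(\E\op{\hat\Sigma_K-\Sigma}^2\bigr)^{1/2}\le M_1K^{-\alpha}+36\,M_0\,\phi(r).
\]
\end{theorem}

\begin{rem}\label{rem:range}
Theorem~1 of \cite{XB} consists of these two bounds with unspecified constants,
with $\op{\Sigma}$ replaced by the norm of $(|\sigma_{ij}|)$, which is at least
as large, and with $\phi(r)$ replaced by $\sqrt{(K+\log p)/n}$. It therefore
follows from Theorem~\ref{thm} whenever
\begin{equation}\label{range}
\phi(r)\lesssim\sqrt{(K+\log p)/n},
\end{equation}
and in particular whenever $K+\log p\lesssim n$. This last condition is tacit
in \cite{XB}, where the concentration inequality is proved for $t<1/2$ and
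applied with $t\asymp\sqrt{(K+\log p)/n}$. No valid case is lost:
Appendix~\ref{app:range} shows that both bounds, in the form printed in
\cite{XB}, are false for $\Sigma=I$ when \eqref{range} fails.
\end{rem}

\begin{rem}
For $\log p\lesssim n$ and $K\asymp n^{1/(2\alpha+1)}$ we obtain
\[
\E\op{\hat\Sigma_K-\Sigma}^2\lesssim n^{-2\alpha/(2\alpha+1)}+\frac{\log p}{n}.
\]
This is the minimax rate of \cite{CZZ} for $p\ge n^{1/(2\alpha+1)}$.
\end{rem}

To see what is saved, recall how $\hat\Sigma_K-\Sigma_K$ is handled in
\cite{XB}. A norm compression inequality reduces the matrix to its $K\times K$
blocks. The off-diagonal blocks are triangular, so the usual bounds for sample
covariance matrices do not apply to them. One therefore proves a concentration
inequality for bilinear forms, bounds its variance parameter, takes a union
bound over all blocks and all pairs of points in a net of the sphere, and
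integrates the tail. The following inequality replaces all of these steps. It
involves only the number of entries kept in each row, so the shape of the band
plays no role.

\begin{prop}\label{prop}
Let $q\ge2$ be even, and let $H=(h_{ij})$ be a symmetric $p\times p$ matrix of
zeros and ones with at most $q$ ones in each row. For every covariance matrix
$\Sigma$,
\[
\E\op{H*(\hat\Sigma-\Sigma)}^q\le
p\,\Bigl\{2e\,\op{\Sigma}\,\phi\Bigl(\frac{q}{n-1}\Bigr)\Bigr\}^q .
\]
\end{prop}

\begin{proof}[Proof of Theorem~\ref{thm}]
The operator norm of a symmetric matrix is at most its largest absolute row
sum, so $\op{\Sigma_K-\Sigma}\le M_1K^{-\alpha}$, as in \cite{BL}. It remains
to bound $W=\op{\hat\Sigma_K-\Sigma_K}$. Take $q=2\lfloor nr\rfloor$. Then
$q\ge2\min(K,p)$, $q\ge2\log p$ and $q/(n-1)\le4r$. Proposition~\ref{prop} with
$h_{ij}=1_{|i-j|\le K-1}$ gives $\E W^q\le p\,w^q$, where
$w=8e\op{\Sigma}\phi(r)$. By the inequalities of Markov and Jensen,
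\[
\PP(W\ge ew)\le pe^{-q}\le p^{-1},\qquad
(\E W^2)^{1/2}\le p^{1/q}w\le e^{1/2}w .
\]
Finally, $8e^2<60$ and $8e^{3/2}<36$.
\end{proof}

\begin{rem}
If $H$ has at most $d\ge1$ ones in each row, in any symmetric arrangement, the
choice $q=2\lfloor d+\log p\rfloor$ gives in the same way
\[
\bigl(\E\op{H*(\hat\Sigma-\Sigma)}^2\bigr)^{1/2}
\le36\,\op{\Sigma}\,\phi\Bigl(\frac{d+\log p}{n}\Bigr).
\]
For comparison, at $\Sigma=I$ the leading terms of the bounds in \cite{LV} and
\cite{CGT} are $(d\log^5p/n)^{1/2}$ and $(d\log p/n)^{1/2}$.
\end{rem}

\begin{rem}
The closest precedent for our method is the work of Bandeira and van Handel
\cite{BvH} on matrices with independent entries; see also \cite{BrvH}. From it
we take the use of a high trace moment together with the counting of indices at
their first appearance. Their proof ends with Slepian's lemma and Gaussian
concentration for a smaller matrix. Ours ends with a double count, which is a
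combinatorial relative of bounding a supremum over the sphere by an average, as
in \cite{Barvinok}. The coupling in Step~1 below is the standard one for
comparing normal vectors with ordered covariances, and the expansion of Wishart
moments over pairings is classical \cite{HSS,Redelmeier}. Trace moments of
banded or sparsified sample covariance matrices were studied earlier in
\cite{AZ,ElK}.
\end{rem}

\section{Proof of Proposition~\ref{prop}}\label{sec:proof}

A \emph{pairing} is a partition of $\{1,\dots,2q\}$ into pairs. When the pairs
of two pairings $\pi$ and $\tau$ are drawn as edges they form disjoint cycles,
a common pair forming a cycle of length two. Let $c(\pi,\tau)$ be the number of
these cycles. Two pairings describe the trace of a $q$th power:
\[
\beta=\bigl\{\{1,2\},\{3,4\},\dots,\{2q-1,2q\}\bigr\},\qquad
\gamma=\bigl\{\{2,3\},\{4,5\},\dots,\{2q,1\}\bigr\}.
\]

\begin{proof}
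\emph{Step 1: reduction to the identity covariance.}
By scaling, assume $\op{\Sigma}=1$, and put $m=n-1$. Since $m\hat\Sigma$ has a
Wishart distribution, we may take $m\hat\Sigma=\sum_{k=1}^mY_kY_k^T$ with
independent $Y_k\sim\mathrm{MVN}(0,\Sigma)$. Adding independent
$\mathrm{MVN}(0,I-\Sigma)$ vectors to the $Y_k$ gives independent
$Z_k\sim\mathrm{MVN}(0,I)$ with
$\E(Z_kZ_k^T-I\mid Y_1,\dots,Y_m)=Y_kY_k^T-\Sigma$. Thus
$H*(\hat\Sigma-\Sigma)$ is a conditional expectation of the symmetric matrix
\[
D=H*\frac1m\sum_{k=1}^m(Z_kZ_k^T-I).
\]
By Jensen's inequality, and because $q$ is even,
\begin{equation}\label{step1}
\E\op{H*(\hat\Sigma-\Sigma)}^q\le\E\op{D}^q\le\E\tr(D^q).
\end{equation}

\emph{Step 2: expansion of the trace.}
Multiplying out,
\[
\tr(D^q)=m^{-q}\sum_{\mathbf k,\mathbf i}\ \prod_{\{a,b\}\in\beta}
\bigl\{Z_{k_a,i_a}Z_{k_b,i_b}-\E(Z_{k_a,i_a}Z_{k_b,i_b})\bigr\}.
\]
Here $\mathbf k\in\{1,\dots,m\}^{2q}$ is constant on the pairs of $\beta$,
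while $\mathbf i\in\{1,\dots,p\}^{2q}$ is constant on the pairs of $\gamma$ and
satisfies $h_{i_{2t-1}i_{2t}}=1$ for $t=1,\dots,q$. The $Z_{k,i}$ are
independent standard normal variables. By Lemma~\ref{lem:wick}, the expectation
of the product is therefore the number of pairings $\pi$ with
$\pi\cap\beta=\emptyset$ on whose pairs both $\mathbf k$ and $\mathbf i$ are
constant.

Fix $\pi$ with $\pi\cap\beta=\emptyset$ and count the $(\mathbf k,\mathbf i)$
to which it contributes. There are $m^{c(\pi,\beta)}$ choices of $\mathbf k$.
The vector $\mathbf i$ takes one value on each cycle formed by $\pi$ and
$\gamma$. Choose $i_1,i_2,\dots$ in order. There are $p$ choices for $i_1$.
Each further cycle is first met at an even position $2t$, since $2t+1$ lies on
the same cycle as $2t$, and there $h_{i_{2t-1}i_{2t}}=1$ leaves at most $q$
choices. Hence
\[
\E\tr(D^q)\le p\sum_{\pi:\,\pi\cap\beta=\emptyset}
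m^{c(\pi,\beta)-q}\,q^{c(\pi,\gamma)-1}.
\]
When $\pi\cap\beta=\emptyset$, every cycle formed by $\pi$ and $\beta$ has at
least four points. So $c=c(\pi,\beta)$ lies in $[0,q/2]$, and
$m^{c-q}=(q/m)^{q-c}q^{c-q}\le\phi(q/m)^q\,q^{c-q}$. Extending the sum to all
pairings, we get
\begin{equation}\label{step2}
\E\tr(D^q)\le p\,\phi(q/m)^q\,\frac{S(\gamma)}{q^{q+1}},
\qquad\text{where}\quad S(\tau)=\sum_{\pi}q^{c(\pi,\beta)+c(\pi,\tau)}.
\end{equation}

\emph{Step 3: double counting.}
Sum $S(\tau)$ over all pairings $\tau$. Two applications of
Lemma~\ref{lem:count} and the arithmetic--geometric mean inequality give
\[
\sum_\tau S(\tau)=\sum_\pi q^{c(\pi,\beta)}\sum_\tau q^{c(\pi,\tau)}
=\{q(q+2)\cdots(3q-2)\}^2\le(2q)^{2q}.
\]
Now consider the $\tau$ that form a single cycle with $\beta$. Walk around this
cycle, beginning with the edge from $1$ to $2$. The other $q-1$ pairs of
$\beta$ can be crossed in any order and each in either direction, so there are
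$2^{q-1}(q-1)!$ such $\tau$. Renumbering the points in the order of the walk
preserves $\beta$ and turns $\tau$ into $\gamma$, so each of them has
$S(\tau)=S(\gamma)$. Therefore
\begin{equation}\label{step3}
\frac{S(\gamma)}{q^{q+1}}\le\frac{(2q)^{2q}}{q^{q+1}\,2^{q-1}(q-1)!}
=2^q\cdot\frac{2q^q}{q!}\le(2e)^q,
\end{equation}
because two terms of the power series of $e^q$ equal $q^q/q!$. The proposition
follows from \eqref{step1}, \eqref{step2} and \eqref{step3}.
\end{proof}

\appendix

\section{Two lemmas for Proposition~\ref{prop}}\label{app:lemmas}

Both lemmas are classical. The first rests on Isserlis' formula
\cite{Isserlis,Janson}: the expected product of an even number of centered,
jointly normal variables, not necessarily distinct, is the sum over all ways of
pairing them of the product of the covariances of the pairs.

\begin{lem}\label{lem:wick}
Let $\xi_1,\dots,\xi_{2q}$ be centered and jointly normal, and put
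$v(\pi)=\prod_{\{a,b\}\in\pi}\E(\xi_a\xi_b)$. Then
\[
\E\prod_{\{a,b\}\in\beta}\{\xi_a\xi_b-\E(\xi_a\xi_b)\}
=\sum_{\pi:\,\pi\cap\beta=\emptyset}v(\pi).
\]
\end{lem}

\begin{proof}
Expand the product according to the set $B\subseteq\beta$ of factors from which
the constant is taken. By Isserlis' formula, $B$ contributes
$(-1)^{|B|}\sum_{\pi\supseteq B}v(\pi)$. The total coefficient of $v(\pi)$ is
$\sum_{B\subseteq\pi\cap\beta}(-1)^{|B|}$, which is $1$ if
$\pi\cap\beta=\emptyset$ and $0$ otherwise.
\end{proof}

\begin{lem}\label{lem:count}
For every integer $q\ge1$, every pairing $\tau$ of $2q$ points and every $x>0$,
\[
\sum_\pi x^{c(\pi,\tau)}=x(x+2)\cdots(x+2q-2).
\]
\end{lem}

\begin{proof}
The case $q=1$ is clear. For $q>1$ fix $\{a,b\}\in\tau$. Every $\pi$ arises in
exactly one way from a pairing of the other $2q-2$ points. Either the pair
$\{a,b\}$ is added, which creates one more cycle, or some pair $\{u,u'\}$ is
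replaced by $\{u,a\}$ and $\{b,u'\}$, which only lengthens a cycle. There are
$2q-2$ choices of $u$, so passing from $q-1$ to $q$ multiplies the sum by
$x+2q-2$.
\end{proof}

\section{Supplement to Remark~\ref{rem:range}}\label{app:range}

Put $s=(K+\log p)/n$ and $L=\min(K,p)$, and suppose that
$\phi(r)/\sqrt s\to\infty$ along a sequence of triples $(n,p,K)$. Since
$r\le s$, this forces $r\to\infty$, and hence $p\to\infty$ and
$r/\sqrt s\to\infty$. Take $\Sigma=I$, which belongs to $\mathcal{C}_\alpha$
whenever the class is nonempty, and represent $\hat\Sigma$ as in Step~1.
Banding changes neither the diagonal nor the leading $L\times L$ submatrix, and
$m\hat\Sigma-Y_1Y_1^T$ is positive semidefinite. Hence
\[
m\op{\hat\Sigma_K}\ge
\max\Bigl(\sum_{i\le L}Y_{1,i}^2,\ \max_{i\le p}Y_{1,i}^2\Bigr).
\]
If $L\ge nr/2$, Chebyshev's inequality shows that the sum is at least
$L/2\ge nr/4$ with probability at least $1-16/(nr)$. Otherwise $\log p>nr/2$,
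and we use that $\max_iY_{1,i}^2/\log p\to2$ in probability. In both cases
\[
\PP\bigl(\op{\hat\Sigma_K-I}\ge r/4-1\bigr)\to1 .
\]
Since $K^{-\alpha}+\sqrt s=o(r)$, neither bound of Theorem~\ref{thm} can hold
along this sequence with $\sqrt s$ in place of $\phi(r)$, whatever the
constants.

\end{document}
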